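# Efficiency bounds for improved double kernel local linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary.** In simulations, the double kernel quantile estimator of Jones and Yu (2007) lost almost nothing to its predecessor and sometimes gained a good deal. The two were thought to be asymptotically equivalent, but their leading biases differ. We ask how much the newer estimator can lose. Asymptotic loss is averaged uniformly over a covariate interval and over quantile levels. Each estimator is given its best global covariate bandwidth and a response bandwidth of smaller order. The model is assumed to satisfy smoothness and tail conditions, together with an inequality at the ends of the interval that is automatic in periodic models. Under squared error, the relative efficiency is then at least 0.945 in location-scale models and at least 0.759 whenever the conditional densities are log-concave. Under check loss the corresponding bounds are 1/2, which is sharp, and 0.643. There is no upper bound. If log-concavity is weakened to convexity of a negative power of the density, we find the exact power at which the guarantee disappears.

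*Keywords:* Asymptotic relative efficiency; Check loss; Hodges–Lehmann bound; Location-scale model; Log-concavity

## 1. Introduction

There are two standard ways to estimate a conditional quantile by local linear fitting. One fits a line to the responses using the check function (Fan *et al.*, 1994). The other fits a line to smoothed indicators and inverts the resulting distribution function. Yu and Jones (1998) studied both and preferred the second, their double kernel method. Jones and Yu (2007) then derived another double kernel method from the likelihood of a distribution with exponential tails. We call these two double kernel methods *old* and *new*. The new one is a local form of what is now called convolution-smoothed quantile regression (Fernandes *et al.*, 2021, He *et al.*, 2023).

Jones and Yu found the new method better in simulations. They regarded this as a finite sample effect, since their Theorem 1 gives both methods the same asymptotic mean squared error. The bias in that theorem needs correcting. The new method has the bias of the check function method, which involves the second derivative of the quantile curve. The bias of the old method involves the second derivative of the conditional distribution function. Either can vanish when the other does not, so no general ordering is possible at a single point. One can still ask: *over the whole family of quantile curves, how much can be lost by changing to the new method?*

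We show that, under conditions on the shape of the model and at the ends of the covariate interval, the loss is bounded by a universal constant, while the gain is unbounded. The prototype is the bound of Hodges and Lehmann (1956) for the Wilcoxon test. That result compares variances, as do the efficiency results of Kai *et al.* (2010) for local composite quantile regression and the parametric comparison of quantile and distribution regression by Koenker *et al.* (2013). Here the variances are equal, and an inequality between biases is needed. The closest earlier work is Yu and Jones (1998), where both bias formulae appear; see Guerre and Sabbah (2012) for uniform results on the check function bias. We know of no earlier bound on one integrated squared bias in terms of the other.

Section 2 gives the estimators and their limit distributions. Section 3 contains the criterion (Section 3.1), an identity linking the two biases (Section 3.2), the bounds (Section 3.3), results on their sharpness (Section 3.4) and two extensions (Sections 3.5 and 3.6). Section 4 discusses what remains open. The main proofs are in the Appendix.

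## 2. The two estimators

Let $F=F(y|x)$ be the conditional distribution function, $f=F_y$ its density and $q_\beta(x)$ its $\beta$th quantile. Subscripts $x$ and $y$ denote partial derivatives. Take a kernel $K$ with bandwidth $h$ and a distribution function $G$ with bandwidth $\sigma$. Put $U_i=(X_i-x)/h$ and $K_i=K(U_i)$.

The new estimator $\hat q_\beta(x)$ is the intercept $\mu$ in a solution of

$$\sum_{i=1}^n K_iU_i^j\left[G\left\{\frac{\mu+\mu_1(X_i-x)-Y_i}{\sigma}\right\}-\beta\right]=0,\qquad j=0,1. \tag{2.1}$$

The old estimator $\tilde q_\beta(x)$ solves $\tilde F(y)=\beta$, where

$$\tilde F(y)=\frac{\sum_i w_iG\{(y-Y_i)/\sigma\}}{\sum_iw_i},\qquad w_i=K_i(S_2-U_iS_1),\qquad S_j=\sum_iK_iU_i^j. \tag{2.2}$$

Any measurable choice of solution may be used. We assume:

1. The $(X_i,Y_i)$ are a random sample, and the density $f_X$ of $X$ is continuous and positive on its support $[0,1]$.
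2. $F$ is three times continuously differentiable on $[0,1]\times\mathbb R$, and $f>0$.
3. $K$ is a bounded symmetric density on $[-1,1]$, and $G$ has a symmetric density with finite variance. The two variances are $\mu_2(K)$ and $\mu_2(G)$.
4. $h=cn^{-1/5}$ with $c>0$, and $\sigma/h\to\tau\in[0,\infty)$.

Let $v=-F_x/f$, the slope of the quantile curve through $(x,y)$, and define

$$R=-F_{xx},\qquad A=-(F_{xx}+2vf_x+v^2f_y). \tag{2.3}$$

Differentiating $F\{q_\beta(x)|x\}=\beta$ twice shows that $A=fq_\beta''$ at $y=q_\beta(x)$.

**Theorem 1.** *Under Conditions (1)–(4), for $x,\beta\in(0,1)$, $n^{2/5}\{\hat q_\beta(x)-q_\beta(x)\}$ converges in distribution to*

$$N\left(\frac{c^2\{\mu_2(K)A-\tau^2\mu_2(G)f_y\}}{2f},\ \frac{\beta(1-\beta)\int K^2}{cf_Xf^2}\right),$$

*with all functions evaluated at $(x,q_\beta(x))$. The same holds for $\tilde q_\beta(x)$ with $R$ in place of $A$.*

The proof is standard, and the formula for $\tilde q_\beta$ is that of Yu and Jones (1998). We include the theorem because Jones and Yu (2007) have $R$ in both formulae. A symmetry confirms that this cannot be right. Adding $bX_i$ to every $Y_i$ adds exactly $bx$ to $\hat q_\beta(x)$, so the error is unchanged. The same operation leaves $A$ unchanged but in general alters $R$.

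## 3. Relative efficiency

### 3.1. The criterion

We give an error $d$ the loss $f^\gamma d^2$, where $\gamma\in\{0,1\}$. The case $\gamma=0$ is squared error. The case $\gamma=1$ is, to leading order, twice the excess check loss. Its integral over $\beta$ corresponds to the continuous ranked probability score.

Take $\tau=0$ until Section 3.5. For $0<\epsilon<1/2$, define the asymptotic risk of $\hat q$ to be

$$\lim_{L\to\infty}\lim_{n\to\infty}\int_0^1\!\int_\epsilon^{1-\epsilon}E\min\{L,\ n^{4/5}f^\gamma(\hat q_\beta-q_\beta)^2\}\,d\beta\,dx.$$

By Theorem 1 and bounded and monotone convergence, this equals

$$\tfrac14c^4\mu_2^2(K)\hat B_\epsilon+V_\epsilon/c,\qquad \hat B_\epsilon=\int_0^1\!\int_\epsilon^{1-\epsilon}f^{\gamma-2}A^2\,d\beta\,dx.$$

The old estimator has the same finite $V_\epsilon$, and a constant $\tilde B_\epsilon$ formed from $R$.

The minimum over $c$ is proportional to $\hat B_\epsilon^{1/5}V_\epsilon^{4/5}$. Since risk decreases as $n^{-4/5}$, the old estimator needs $(\tilde B_\epsilon/\hat B_\epsilon)^{1/4}$ times as many observations as the new one for equal risk. The variance has cancelled, so we can let $\epsilon\to0$. Writing

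$$\langle W_1,W_2\rangle=\int_0^1\!\int_{\mathbb R}f^{\gamma-1}W_1W_2\,dy\,dx,\qquad \|W\|^2=\langle W,W\rangle,$$

we obtain the *efficiency of the new estimator relative to the old*,

$$e_\gamma=(\|R\|/\|A\|)^{1/2}. \tag{3.1}$$

It does not depend on $K$, $G$ or $f_X$.

### 3.2. An identity

Up to sign, $R$ and $A$ are the second derivatives of $F$ in the directions $(1,0)$ and $(1,v)$. The link between them is the corresponding mixed derivative,

$$M=-(F_{xx}+vf_x).$$

We also need an end term,

$$\Delta=J(1)-J(0),\qquad J(x)=-\tfrac13\int f^\gamma v^3f_y\,dy,$$

and one more condition.

5. The functions $A$, $M$, $R$ and $fv^2/(1+|y|)$ have finite norm, $\|A\|>0$, and the integrals $J(0)$ and $J(1)$ converge absolutely.

Call a model *regular* if it satisfies Conditions (2) and (5).

**Lemma 1.** *In every regular model,*

$$\langle A,R\rangle=\|M\|^2+\Delta. \tag{3.2}$$

The reason is that $AR-M^2$ is $v^2$ times the Hessian determinant of $F$. The weight $f^{\gamma-1}v^2$ depends only on the gradient of $F$, so the weighted determinant is a Jacobian and hence a divergence. This property of Jacobians is classical in the calculus of variations (e.g. Ball, 1977).

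Our efficiency bounds require $\Delta\ge0$. Call a model *periodic* if $F$ and $F_x$ each agree at $x=0$ and $x=1$, as when $x$ is a season or an angle. Then $\Delta=0$. The same is true if the quantile curves are parallel at each end.

A *location-scale model* is $Y=\ell(X)+s(X)Z$, where $\ell$ and $s>0$ are smooth and $Z$ has density $\varphi$ and is independent of $X$. Here $v=\ell'+s'z$ with $z=(y-\ell)/s$, and integration by parts gives

$$J(x)=\frac{s'(x)}{(1+\gamma)s(x)}\int f^{1+\gamma}v^2\,dy.$$

Thus $s'(0)\le0\le s'(1)$ suffices for $\Delta\ge0$.

### 3.3. Lower bounds

Our first shape condition is that, for some $p\ge0$,

$$ff_{yy}\le(1+p)f_y^2\quad\text{everywhere}. \tag{3.3}$$

For $p=0$ this is log-concavity of each conditional density. For $p>0$ it is convexity of $f^{-p}$ in $y$ (Borell, 1975). The case $p=1$ includes every Student $t$ density. The condition does not restrict how the distribution changes with $x$.

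**Theorem 2.** *Suppose that a regular model satisfies (3.3).*

*(i) If $\gamma=p=0$, then*

$$\|R\|^2\ge\tfrac13\|A\|^2+2\Delta.$$

*(ii) If $\gamma+p\le1$, then*

$$\|R\|^2\ge(\sqrt2-1)^2\|A\|^2+2(\sqrt2-1)\Delta.$$

*(iii) If $1<\gamma+p<3$ and $\Delta\ge0$, then*

$$e_\gamma\ge\frac{3-\gamma-p}{5+\gamma+p}.$$

The second result restricts how the distribution changes with $x$, and needs no condition such as (3.3).

**Theorem 3.** *Suppose that a regular model has $vv_{yy}\ge0$ everywhere, as every location-scale model does. Then*

$$\|R\|^2\ge(4\sqrt6-9)\|A\|^2+(6-2\sqrt6)\Delta\qquad(\gamma=0),$$

$$\|R\|^2\ge\tfrac1{16}\|A\|^2+\tfrac16\Delta\qquad(\gamma=1).$$

When $\Delta\ge0$, taking fourth roots gives Table 1. For example, in such a location-scale model under squared error, the new method asymptotically needs at most 6% more observations than the old.

*Table 1. Lower bounds for the efficiency of the new estimator in regular models with $\Delta\ge0$.*

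| Class of models | Squared error, $e_0$ | Check loss, $e_1$ |
|---|---|---|
| Location-scale | $(4\sqrt6-9)^{1/4}=0.945\ldots$ | $1/2$ |
| $f$ log-concave in $y$ | $3^{-1/4}=0.759\ldots$ | $(\sqrt2-1)^{1/2}=0.643\ldots$ |
| $1/f$ convex in $y$ | $(\sqrt2-1)^{1/2}=0.643\ldots$ | $1/7$ |

### 3.4. Examples and sharpness

In a regular homoscedastic model, with $s\equiv1$, we have $M=A$ and $\Delta=0$. Lemma 1 then says that $R-A=-v^2f_y$ is orthogonal to $A$. Hence

$$e_\gamma^4=1+\frac{\int\varphi^{\gamma-1}\varphi'^2}{\int\varphi^{\gamma+1}}\cdot\frac{\int_0^1\ell'^4}{\int_0^1\ell''^2}. \tag{3.4}$$

The new method always wins here, and its advantage grows with the ratio of signal to noise. For $\gamma=0$ the first quotient is the Fisher information for location.

The next theorem marks the limits of the general results.

**Theorem 4.** *The following statements refer to regular models.*

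*(i) Among periodic location-scale models with normal errors, $e_\gamma$ is unbounded above and also takes values below 1.*

*(ii) The infimum of $e_1$ over periodic location-scale models is exactly $1/2$.*

*(iii) The infimum of $e_\gamma$ over periodic models satisfying (3.3) is positive if and only if $p<3-\gamma$.*

*(iv) If $\Delta$ is unrestricted, the infimum of $e_\gamma$ is zero, even over location-scale models with normal errors.*

So the new method does not dominate the old. Unimodality alone gives no guarantee, and the end condition cannot simply be dropped.

### 3.5. The second bandwidth

Taking $\sigma$ of the same order as $h$ can cancel bias at individual points. In periodic models it cannot reduce the integrated squared bias of either method.

Put $t=\tau^2\mu_2(G)/\mu_2(K)$. By Theorem 1, $A$ and $R$ are replaced by $A-tf_y$ and $R-tf_y$. Suppose that the model is regular and periodic, and that $f_x$, $f_y$, $fv_y$ and $fv/(1+|y|)$ have finite norm. Then

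$$\|A-tf_y\|^2=\|A\|^2+2t\|fv_y\|^2+t^2\|f_y\|^2,$$

$$\|R-tf_y\|^2=\|R\|^2+2t\|f_x\|^2+t^2\|f_y\|^2. \tag{3.5}$$

Both are smallest at $t=0$, which supports the choice made in Section 3.1.

### 3.6. Several covariates

For check loss there is a bias inequality whose constant stays away from zero in all dimensions. Let $x$ range over the $d$-dimensional torus and let $\gamma=1$. Assume Condition (2), and the finiteness of the norms in Condition (5) for every directional derivative in $x$. Let $\mathbf R$ be minus the Hessian of $F$ in $x$, and let $\mathbf A$ be $f$ times the Hessian of $q_\beta$. With a spherical kernel, their traces take the place of $R$ and $A$.

Our proofs apply along any unit vector $\theta$, with no end term. They give $\|\theta^T\mathbf R\theta\|^2\ge C\|\theta^T\mathbf A\theta\|^2$, where $C=(\sqrt2-1)^2$ for log-concave densities and $C=1/16$ for location-scale models.

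For a symmetric matrix $S$, the average of $(\theta^TS\theta)^2$ over the sphere is $\{(\operatorname{tr}S)^2+2\operatorname{tr}(S^2)\}/\{d(d+2)\}$. Integration by parts in $x$ shows that $\operatorname{tr}(\mathbf R^2)$ and $(\operatorname{tr}\mathbf R)^2$ have the same integral. Also $\operatorname{tr}(\mathbf A^2)\ge(\operatorname{tr}\mathbf A)^2/d$. Therefore

$$\|\operatorname{tr}\mathbf R\|^2\ge\frac{d+2}{3d}\,C\,\|\operatorname{tr}\mathbf A\|^2.$$

## 4. Closing remarks

The recommendation of Jones and Yu (2007) has first order asymptotic support: in the classes of Table 1, adopting their method risks a bounded loss for a possibly unbounded gain. This agrees qualitatively with their simulations. It is not a quantitative account of them, since they concern individual levels and use bandwidths that vary with the level. Our bounds concern averages over $x$ and $\beta$ with one global bandwidth.

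The constant $1/2$ and the threshold $p=3-\gamma$ are exact. We do not claim that the other constants in Table 1 are best possible. By Theorem 4(i), the best constants are less than 1, and finding them remains open.

Finally, for $\gamma=0$, $\|A\|^2$ is the acceleration energy used to define splines of distributions on the line (Chen *et al.*, 2018, Benamou *et al.*, 2019). Theorem 2(i) bounds that energy by $3\iint F_{xx}^2/f$ for regular closed curves of log-concave distributions.

## Appendix: proofs

### A.1. Proof of Theorem 1

Write $q=q_\beta(x)$, $N=(nh)^{1/2}$ and $Z_i=(1,U_i)^T$, so that $Nh^2=c^{5/2}$. Since $F$ is bounded and smooth, and $G$ is symmetric with finite variance,

$$E[G\{(y-Y)/\sigma\}\mid X=u]=F(y|u)+\tfrac12\sigma^2\mu_2(G)f_y(y|u)+o(\sigma^2) \tag{A.1}$$

uniformly near $(x,q)$. Continuity of $F$ also gives

$$E\big([G\{(y-Y)/\sigma\}-I(Y\le q)]^2\mid X=u\big)\to0\quad\text{as }(u,y,\sigma)\to(x,q,0). \tag{A.2}$$

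By Lyapunov's theorem,

$$\xi_n=N^{-1}\sum_iK_iZ_i\{I(Y_i\le q)-F(q|X_i)\}$$

has a centred normal limit. Its first component $\xi_{n0}$ has limiting variance $\beta(1-\beta)f_X\int K^2$.

For the new estimator, write the fitted line at $X_i$ as $y_i(\theta)=q+q_\beta'(x)hU_i+\theta^TZ_i/N$. Then (2.1) says that

$$\Psi_n(\theta)=N^{-1}\sum_iK_iZ_i\big[G\{(y_i(\theta)-Y_i)/\sigma\}-\beta\big]$$

vanishes. As $G$ is nondecreasing, $\Psi_n$ is the gradient of a convex function. For $|U_i|\le1$,

$$y_i(\theta)-q_\beta(X_i)=\theta^TZ_i/N-\tfrac12h^2q_\beta''(x)U_i^2+o(h^2).$$

Apply (A.1) to the conditional means of the summands and (A.2) to their centred parts. This gives

$$\Psi_n(\theta)=\xi_n+f_Xf\begin{pmatrix}1&0\\0&\mu_2(K)\end{pmatrix}\theta-\frac{c^{5/2}f_X}{2}\begin{pmatrix}\mu_2(K)A-\tau^2\mu_2(G)f_y\\0\end{pmatrix}+\eta_n(\theta),$$

where $E|\eta_n(\theta)|^2\to0$ uniformly for bounded $\theta$.

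Integrating from $0$ to $\theta$ shows that the convex function is, up to a constant, of the form $\frac12\theta^TH\theta+\zeta_n^T\theta+o_P(1)$ for each $\theta$, with $H$ positive definite and $\zeta_n$ tight. Minimisers of such convex functions equal $-H^{-1}\zeta_n+o_P(1)$ (Pollard, 1991, Hjort and Pollard, 1993). The first component is $N(\hat q_\beta-q)$, and $N=c^{1/2}n^{2/5}$. This proves the first claim.

For the old estimator, $S_1/S_2\to0$ in probability. With probability tending to one, therefore, all $w_i\ge0$ and $\tilde F$ is a continuous distribution function. Since $\sum_iw_iU_i=0$, Taylor expansion with (A.1) and (A.2) gives, for fixed $b$,

$$N\{\tilde F(q+b/N)-\beta\}=\frac{\xi_{n0}}{f_X}+fb-\frac{c^{5/2}}2\{\mu_2(K)R-\tau^2\mu_2(G)f_y\}+o_P(1).$$

The event $N(\tilde q_\beta-q)\le b$ lies between the events that the left-hand side is positive and that it is nonnegative. The second claim follows. ∎

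### A.2. Proofs of Lemma 1 and (3.5)

Differentiating $F_x=-fv$ in $y$ gives $f_x+vf_y=-fv_y$. Hence

$$P:=A-M=fvv_y,\qquad Q:=R-M=vf_x,\qquad P+Q=-v^2f_y. \tag{A.3}$$

Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\chi_L(y)=\chi(y/L)$. If $W$ is continuously differentiable with finite norm, integration by parts and the Cauchy–Schwarz inequality give, for a constant $C$,

$$\left|\iint\chi_L\,\partial_y(f^\gamma v^2W)\,dy\,dx\right|\le C\left\|\frac{fv^2}{1+|y|}\right\|\,\|WI(|y|\ge L)\|\to0 \tag{A.4}$$

as $L\to\infty$.

Direct multiplication gives $AR-M^2=v^2(F_{xx}f_y-f_x^2)$. Since $\partial_x(f^{\gamma-3}f_y)=\partial_y(f^{\gamma-3}f_x)$,

$$\begin{aligned}f^{\gamma-1}(AR-M^2)&=\tfrac13\partial_x(F_x^3f^{\gamma-3}f_y)-\tfrac13\partial_y(F_x^3f^{\gamma-3}f_x)\\&=-\tfrac13\partial_x(f^\gamma v^3f_y)+\tfrac13\partial_y(f^\gamma v^2Q).\end{aligned}$$

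Multiply by $\chi_L$, integrate and let $L\to\infty$. The first term tends to $\Delta$, and the second tends to zero by (A.4). This proves Lemma 1.

For (3.5), note that

$$-Af_y-(fv_y)^2=-Rf_y-f_x^2=F_{xx}f_y-f_x^2.$$

Multiplied by $f^{\gamma-1}$, the last expression is $\partial_x(f^{\gamma-1}F_xf_y)-\partial_y(f^{\gamma-1}F_xf_x)$. Against $\chi_L$, the first term integrates to zero by periodicity. The integral of the second tends to zero as in (A.4), with $fv$ in place of $fv^2$ and $W=f_x$. Thus $-\langle A,f_y\rangle=\|fv_y\|^2$ and $-\langle R,f_y\rangle=\|f_x\|^2$, as required. ∎

### A.3. Proof of Theorem 2

The first step is the integration by parts familiar from proofs of the Brascamp–Lieb (1976) inequality. Put $k=1+\gamma+p$ and $W=v^2f_y=-(P+Q)$. By (3.3),

$$\partial_y(f^\gamma v^2W)=f^{\gamma-1}(\gamma W^2+v^4ff_{yy}+4WP)\le f^{\gamma-1}(kW^2+4WP).$$

By (A.4), $k\|W\|^2+4\langle W,P\rangle\ge0$. Completing the square gives

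$$\|kQ+(k-2)P\|\ge2\|P\|. \tag{A.5}$$

From now on write $a=\|A\|$, $r=\|R\|$ and $m=\|M\|$. Lemma 1 gives

$$\|A-R\|^2=a^2+r^2-2m^2-2\Delta. \tag{A.6}$$

(i) Here $k=1$, so (A.5) reads $\|A-R\|\ge2\|A-M\|$. The right-hand side is at least $2|a-m|$. By (A.6),

$$r^2\ge3a^2-8am+6m^2+2\Delta=\tfrac13a^2+6(m-\tfrac23a)^2+2\Delta.$$

(ii) Condition (3.3) remains true if $p$ is increased, so we may take $k=2$. Then (A.5) reads $\|R-M\|\ge\|A-M\|$. Consequently

$$a^2-r^2\le2\langle M,A-R\rangle\le\frac{2m^2+\|A-R\|^2}{\sqrt2}=\frac{a^2+r^2-2\Delta}{\sqrt2}.$$

Rearranging proves (ii).

(iii) Here $2<k<4$, and (A.5) implies $k\|Q\|\ge(4-k)\|P\|$. Write $e=e_\gamma$; we may suppose that $e<1$. We have $r=e^2a$. Since $\Delta\ge0$, Lemma 1 gives $m^2\le ar$, so $m\le ea$. Therefore $\|Q\|\le2ea$ and $\|P\|\ge(1-e)a$. It follows that $2ke\ge(4-k)(1-e)$, that is, $e\ge(4-k)/(4+k)$. ∎

### A.4. Proof of Theorem 3

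By (A.3) and $vv_{yy}\ge0$,

$$\partial_y(f^\gamma v^2P)=\partial_y(f^{\gamma+1}v^3v_y)\ge f^{\gamma-1}\{3P^2-(1+\gamma)(P+Q)P\}.$$

Hence, by (A.4),

$$(1+\gamma)\langle P,Q\rangle\ge(2-\gamma)\|P\|^2. \tag{A.7}$$

For $\gamma=0$, this says that $\langle A-M,R+M-2A\rangle\ge0$. Expanding and using Lemma 1 twice,

$$2a^2-\Delta\le\langle M,3A-R\rangle\le\frac{6m^2+\|3A-R\|^2}{2\sqrt6}=\frac{9a^2+r^2-6\Delta}{2\sqrt6}.$$

This is the first claim.

For $\gamma=1$, (A.7) says that $\langle A-M,2R-M-A\rangle\ge0$, or

$$a^2\le2\langle A,R\rangle+m^2-2\langle M,R\rangle.$$

Use $-2\langle M,R\rangle\le\frac12m^2+2r^2$, then Lemma 1, and then $\langle A,R\rangle\le\frac18a^2+2r^2$. This gives

$$a^2\le\tfrac72\langle A,R\rangle+2r^2-\tfrac32\Delta\le\tfrac7{16}a^2+9r^2-\tfrac32\Delta,$$

which is the second claim. ∎

### A.5. Proof of Theorem 4

In each example, for fixed $\delta>0$, the integrands in Condition (5) are bounded by a Gaussian function times a polynomial after changing variable from $y$ to $z$. Thus all the required integrals are finite.

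By (A.3), $D:=A-R=\partial_y(fv^2)$. In a location-scale model, in the coordinates $(x,z)$,

$$A=\frac{(\ell''+s''z)\varphi}{s},\qquad D=\frac{\partial_z(\varphi v^2)}{s^2},\qquad v=\ell'+s'z. \tag{A.8}$$

(i) Taking $\ell=b\sin2\pi x$ in (3.4) and letting $b\to\infty$ shows that $e_\gamma$ is unbounded.

Next take $\varphi$ standard normal, $\ell=\delta\sin2\pi x$ and $s=1+\delta\cos4\pi x$. Then $\|D\|^2=O(\delta^4)$. With $x$-derivatives taken at fixed $z$,

$$\langle A,D\rangle=\iint\{\tfrac13\varphi^\gamma\varphi'\,\partial_x(v^3)+\varphi^{\gamma+1}s'\,\partial_x(v^2)\}\,dz\,dx+O(\delta^4).$$

The first term integrates to zero by periodicity. Integrate the second by parts in $x$, and use the symmetry of $\varphi$ and $\int s''s'^2=0$. The result is

$$-\int\varphi^{\gamma+1}\int_0^1s''\ell'^2=16\pi^4\delta^3\int\varphi^{\gamma+1}.$$

Hence $r^2-a^2=\|D\|^2-2\langle A,D\rangle<0$ for small $\delta>0$.

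(ii) The lower bound is Theorem 3. For the upper bound take $\gamma=1$, $\ell=0$ and $s$ periodic. Put $u(z)=z^2\varphi(z)$ and

$$\alpha_0=\int\frac{u^2}{z^2},\qquad \alpha_1=\int u'^2,\qquad I_0=\int_0^1\frac{s''^2}{s},\qquad I_1=\int_0^1\frac{s'^4}{s^3}.$$

Integration by parts gives $\int uu'/z=\alpha_0/2$ and $\int s''s'^2/s^2=2I_1/3$. By (A.8), $a^2=\alpha_0I_0$, $\langle A,D\rangle=\alpha_0I_1/3$ and $\|D\|^2=\alpha_1I_1$. Therefore

$$e_1^4=1+\left(\frac{\alpha_1}{\alpha_0}-\frac23\right)\frac{I_1}{I_0}.$$

We choose near-extremals for Hardy's inequality $\alpha_1\ge\alpha_0/4$ and for $I_1\le9I_0/4$, an inequality of the kind studied by Lions and Villani (1995):

$$\varphi(z)\propto(1+z^2)^{-3/4}e^{-\delta^2z^2},\qquad s(x)=(\delta^2+\sin^2\pi x)^{3/2}.$$

Ignore the normalising constant, which cancels, and let $\lambda=\log(1/\delta)$. On $1<|z|<1/\delta$, the integrands of $\alpha_0$ and $\alpha_1$ are $1/|z|$ and $1/(4|z|)$, each multiplied by $1+O(z^{-2}+\delta^2z^2)$. The other ranges contribute $O(1)$. Thus

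$$\alpha_0=2\lambda+O(1),\qquad\alpha_1=\tfrac12\lambda+O(1).$$

Integrate $I_0$ and $I_1$ over the period $[-1/2,1/2]$. For $|x|>\delta$ their integrands are $36\pi^3/|x|$ and $81\pi^3/|x|$, each multiplied by $1+O(x^2+\delta^2/x^2)$. For $|x|\le\delta$ they are $O(1/\delta)$. Thus

$$I_0=72\pi^3\lambda+O(1),\qquad I_1=162\pi^3\lambda+O(1).$$

As $\delta\to0$, $e_1^4\to1+(\frac14-\frac23)\frac94=\frac1{16}$.

(iii) Positivity for $p<3-\gamma$ is Theorem 2. The classes increase with $p$, so it remains to treat $p=3-\gamma$.

Fix a smooth convex function $\psi_1$ equal to $1$ on $(-\infty,0]$ and to $y$ on $[2,\infty)$. For $0<\delta<1/2$ put $\psi(y)=\delta\psi_1(y/\delta)$. Then $\psi$ is positive and nondecreasing, and $y\le\psi(y)\le\max(1,y)$. With $\Phi$ and $\varphi$ standard normal, define

$$F(y|x)=\Phi(z),\qquad z=T(y)+\ell(x),\qquad T(y)=\int_0^y\psi^{-1/p},\qquad \ell(x)=1+\sin2\pi x.$$

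Since $p\ge2$, $T$ maps $\mathbb R$ onto $\mathbb R$.

Put $\Lambda=\varphi^{-p}$. Then $f^{-p}=\psi(y)\Lambda(z)$, whose second derivative in $y$ is

$$\psi''\Lambda+(2-1/p)\psi'T'\Lambda'+\psi T'^2\Lambda''.$$

The first and last terms are nonnegative. So is the middle one, because $\psi'=0$ for $y\le0$, while $z\ge0$ and hence $\Lambda'\ge0$ for $y\ge0$. Thus (3.3) holds.

In this model $v=-\ell'/T'$, and

$$R=(z\ell'^2-\ell'')\varphi,\qquad Q=z\ell'^2\varphi,\qquad P=-\ell'^2\varphi\,T''/T'^2.$$

The measure defining the norm is $\varphi^{\gamma-1}T'^{\gamma-2}\,dT\,dx$. For $y\ge1$ we have $T(y)\ge y^{1-1/p}\ge y^{1/2}$. It follows that, for all $y$,

$$T'^{\gamma-2}=\psi^{(2-\gamma)/p}\le1+T^2.$$

Therefore $\|R\|$ and $\|Q\|$ are bounded uniformly in $\delta$.

On $2\delta\le y\le1$, however, $0\le z\le4$ and

$$f^{\gamma-1}P^2=\frac{\varphi^{\gamma+1}(z)\,\ell'^4}{p^2y}.$$

So $\|P\|\to\infty$ as $\delta\to0$. Since $A=R-Q+P$, we obtain $\|A\|\to\infty$ and $e_\gamma\to0$.

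(iv) Take $\varphi$ standard normal, $\ell=\delta x$ and $s=1-\delta^2x^2/2$, so that $v=\delta(1-\delta xz)$. By (A.8), both $A$ and $D$ equal $-\delta^2z\varphi$ up to terms of norm $O(\delta^3)$. Hence $\|A\|$ is of exact order $\delta^2$, while $\|R\|=\|A-D\|=O(\delta^3)$. Thus $e_\gamma\to0$. ∎
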